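\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SK}{\mathcal{S}_{\mathrm{KKT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\title{On the robust isolated calmness of nonsmooth optimization on Riemannian manifolds without cone reducibility or local optimality}
\author{Claude}
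\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the robust isolated calmness of the KKT solution mapping of the problem $\min f+\theta\circ g$ on an $n$-dimensional Riemannian manifold. The function $\theta$ is an arbitrary proper closed convex function, the KKT point is arbitrary, and all three of $f$, $g$, $\theta$ are perturbed. We show that an isolated calm KKT point is robust if and only if it is an essential critical point of the augmented Lagrangian. For $n\ne4,5$, this happens if and only if the strict sublevel set or the strict superlevel set of the augmented Lagrangian fails to be contractible at the point. The same criterion holds for $n=4$ when $\theta$ is twice epi-differentiable. It is sufficient in every dimension, and an example shows that it is not necessary for $n=5$. Another example shows that the sublevel set alone does not decide robustness. As an application, the local linear rate of the Riemannian augmented Lagrangian method is extended to all robustly isolated calm KKT points.
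\end{abstract}

\section{Introduction}

We consider the nonsmooth manifold optimization problem
\begin{equation}\label{eq:P}
\min\ F(x):=f(x)+\theta(g(x))\qquad\text{s.t. } x\in\M,
\end{equation}
where $\M$ is a Riemannian manifold of dimension $n\ge1$, $\Y$ is a Euclidean space, $f:\M\to\R$ and $g:\M\to\Y$ are of class $C^2$, and $\theta:\Y\to(-\infty,+\infty]$ is proper, closed and convex. A problem with a regularizer $\theta_1(g_1(x))$ and a constraint $g_2(x)\in\mathcal Q$ is obtained by taking $g=(g_1,g_2)$ and $\theta(u_1,u_2)=\theta_1(u_1)+\delta_{\mathcal Q}(u_2)$.

The Karush--Kuhn--Tucker (KKT) solution mapping is isolated calm at a KKT pair if nearby KKT pairs of perturbed problems move by at most a constant times the size of the perturbation. It is robustly isolated calm if, in addition, such pairs exist. For nonlinear programs these properties underlie the analysis of Newton-type methods by Bonnans \cite{Bo}. Ding, Sun and Zhang \cite{DSZ} proved that robust isolated calmness is equivalent to the strict Robinson constraint qualification together with the second order sufficient condition. Bao, Ding and Zhou \cite{BDZ} obtained this equivalence for \eqref{eq:P}, with the manifold conditions M-SRCQ and M-SOSC. Both theorems assume local optimality, the Robinson constraint qualification and $C^2$-cone reducibility. Both concern canonical perturbations, which tilt $f$ and shift $g$.

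Mohammadi, Mordukhovich and Sarabi \cite{MMS2} replaced cone reducibility of a constraint set by parabolic regularity and derivability; see \cite{MTW} for composite problems. These results still concern local minimizers, where perturbed KKT points can be found by minimization. At other KKT points, existence follows from a nonzero degree \cite{FP} or from the Aubin property, which is studied for general convex $\theta$ in \cite{GO}. These conditions are only sufficient.

Away from local minimizers, isolated calmness does not imply robustness. Consider on the unit sphere of $\R^3$ the problem
\begin{equation}\label{eq:sphere}
\min_{x=(x_0,x_1,x_2)\in\mathcal S^2}\ -x_1^2-x_2^2+2a\,x_1x_2-(x_0+x_1+x_2)+\|x\|_1 .
\end{equation}
The KKT point $x^*=(1,0,0)$ is isolated calm for every $a\neq1$. We will see that it survives all small perturbations of the data if $a>1$, and does not if $a<1$. The directions of negative curvature form two arcs in the first case and one arc in the second.

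In this paper we remove all three assumptions from the characterization in \cite{BDZ}, and we also allow $\theta$ to be perturbed. The perturbations then include changes of a regularization weight and the smoothing used by penalty and multiplier methods. Let $(x^*,y^*)$ be a KKT pair and let $L_\rho$ be the augmented Lagrangian with multiplier $y^*$ and a large penalty $\rho$. Our main result, Theorem~\ref{thm:main}, says that for $n\ne4,5$ robust isolated calmness is equivalent to the following two conditions:
\begin{itemize}
\item the linearized KKT system has only the zero solution;
\item at least one of $\{L_\rho<L_\rho(x^*)\}$ and $\{L_\rho>L_\rho(x^*)\}$ is not contractible at $x^*$.
\end{itemize}
No second order regularity of $\theta$ is required. The two conditions are sufficient in every dimension. They become necessary and sufficient in every dimension when the second is replaced by the requirement that $x^*$ be an essential critical point of $L_\rho$. At a local minimizer the second condition follows from the first, and we recover the theorem of \cite{BDZ} with a stronger conclusion. The sufficiency statements apply in particular to canonical perturbations. The necessity of the second condition refers to the full class of perturbations.

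The first condition is the known graphical derivative criterion \cite{Le}. The topological tools are also classical. We use Wa\.zewski's retract argument in isolating blocks \cite{CE}, and the idea of simplifying an isolated critical point of a smooth function by handle cancellation appears in King \cite{Ki}. The main new step is the reduction of the KKT system, for arbitrary $\theta$, to one $C^1$ function on $\M$. It rests on the fact that a sharp Lagrangian and an augmented Lagrangian have a common descent field (Lemma~\ref{lem:common}). We also need the topological argument for Lipschitz functions whose level sets need not be conical, and we prove it in that form.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:ric} proves the characterization. Section~\ref{sec:alm} applies it to the augmented Lagrangian method. Section~\ref{sec:ex} treats \eqref{eq:sphere} and gives two examples on the sharpness of the criterion. Section~\ref{sec:con} concludes.

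\section{Preliminaries and notations}\label{sec:pre}

The Moreau envelope of $\theta$ is $\theta^\rho(u)=\min_v\{\theta(v)+\frac\rho2\|u-v\|^2\}$. It is of class $C^1$, it increases to $\theta$ as $\rho\to\infty$, and
\begin{equation}\label{eq:moreau}
y=\nabla\theta^\rho(u)\iff y\in\partial\theta(u-y/\rho).
\end{equation}
Both $\prox_\theta$ and $I-\prox_\theta$ are nonexpansive. Hence
\begin{equation}\label{eq:shift}
y\in\partial\theta(u+b)\ \Longrightarrow\ \|u-\prox_\theta(u+y)\|\le\|b\|.
\end{equation}
If proper closed convex functions epi-converge to a proper limit, their proximal mappings converge uniformly on bounded sets \cite[Theorems 12.32 and 12.35]{RW}. In particular $\prox_{\theta^\rho}\to\prox_\theta$ in this sense. The graphical derivative $D(\partial\theta)(u|y)$ is the mapping whose graph is the contingent cone to $\gph\partial\theta$ at $(u,y)$.

For a locally Lipschitz function $\Phi$, we write $\partial\Phi$ for the Clarke subdifferential and call $x$ \emph{critical} if $0\in\partial\Phi(x)$. If $f,g$ are $C^1$ on an open subset of $\R^n$ and $\vartheta$ is convex and finite near $g(x)$, then
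\[
\partial(f+\vartheta\circ g)(x)=\nabla f(x)+Dg(x)^*\partial\vartheta(g(x))
\]
by \cite[Theorem 2.3.10]{Cl}. A \emph{descent field} of $\Phi$ is a smooth vector field $X$ with $\ip v{X(x)}<0$ for all $v\in\partial\Phi(x)$. The function $\Phi$ decreases along its orbits at a locally uniform rate. The defining condition is convex in $X(x)$ and open in $(x,X(x))$. So descent fields can be glued by partitions of unity, and two functions have a common descent field on any open set where $0\notin\operatorname{conv}(\partial\Phi_1(x)\cup\partial\Phi_2(x))$. For a $C^1$ function $\Psi$ we put $X\Psi=\ip{\nabla\Psi}X$.

\begin{definition}
A set $\Omega$ is \emph{contractible at} $\bar x$ if $\bar x\in\operatorname{cl}\Omega$ and every neighborhood $U$ of $\bar x$ contains a neighborhood $V$ such that the inclusion $\Omega\cap V\to\Omega\cap U$ is homotopic to a constant map. An isolated critical point $\bar x$ of $\Phi$ is \emph{trivial} if both $\{\Phi<\Phi(\bar x)\}$ and $\{\Phi>\Phi(\bar x)\}$ are contractible at $\bar x$.
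\end{definition}

The empty set is not contractible. A cone in $\R^n\setminus\{0\}$ is contractible at $0$ if and only if its intersection with the unit sphere is contractible.

\begin{definition}
An isolated critical point $\bar x$ of a $C^1$ function $\Psi$ is \emph{essential} if for every open neighborhood $V$ of $\bar x$ there is $\varepsilon>0$ such that $\Psi+\psi$ has a critical point in $V$ whenever $\psi\in C^1(V)$ and $\sup_V\|\grad\psi\|<\varepsilon$.
\end{definition}

We use the relative $s$-cobordism theorem in the following form.

\begin{theorem}\label{thm:scob}
Let $n\notin\{4,5\}$. Let $N\subset\R^n$ be a compact connected smooth $n$-manifold with corners, whose boundary consists of two disjoint faces $N^+,N^-$ and a side $N^0$ identified with $\partial N^+\times[0,1]$. Suppose that both inclusions $N^\pm\to N$ are homotopy equivalences and that the Whitehead torsion $\tau(N,N^-)$ vanishes. Then the identification extends to a diffeomorphism of $N$ with $N^+\times[0,1]$ under which $N^+$ and $N^-$ are the two ends.
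\end{theorem}

For $n\ge6$ this is the theorem of Barden, Mazur and Stallings \cite{Ke,Mi}. For $n=3$ it follows from Stallings' product theorem \cite[Chapter 10]{He} and Alexander's theorem on spheres in $\R^3$. For $n\le2$ it follows from the classification of curves and surfaces.

\section{The robust isolated calmness of the KKT solution mapping}\label{sec:ric}

\subsection{The perturbed problem and the second order condition}

Let $L(x,y)=f(x)+\ip y{g(x)}$. We fix a KKT pair $(x^*,y^*)$ of \eqref{eq:P}, that is, a solution of
\[
\grad_xL(x,y)=0,\qquad y\in\partial\theta(g(x)).
\]
Put $z=g(x^*)$, $A=Dg(x^*)$ and $H=\Hess_xL(x^*,y^*)$. The augmented Lagrangian is
\[
L_\rho(x,w)=f(x)+\theta^\rho\bigl(g(x)+w/\rho\bigr),\qquad L_\rho:=L_\rho(\cdot,y^*).
\]

Let $\mathcal U$ be a ball around $x^*$ whose closure is compact in a normal coordinate chart $\varphi$. A \emph{perturbed problem} is a triple $P=(\tilde f,\tilde g,\tilde\theta)$, where $\tilde f,\tilde g$ are $C^1$ on $\mathcal U$ and $\tilde\theta$ is proper, closed and convex. Its size is
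\[
\Delta(P)=\sup_{\mathcal U}\Bigl(\|\grad(\tilde f-f)\|+\|\tilde g-g\|+\|D\tilde g-Dg\|\Bigr)
+\sup_{\|w-z-y^*\|\le1}\|\prox_{\tilde\theta}(w)-\prox_\theta(w)\|.
\]
We write $\SK(P)\subset\mathcal U\times\Y$ for its set of KKT pairs. The \emph{canonical} perturbations of \cite{BDZ} are the triples $(f-\ip a\varphi,\,g+b,\,\theta)$. For them $\Delta(P)$ is comparable to $\|a\|+\|b\|$.

\begin{definition}
The mapping $\SK$ is \emph{isolated calm} at $(x^*,y^*)$ if there are $\kappa,\varepsilon>0$ and a neighborhood $\mathcal V$ of $(x^*,y^*)$ such that
\[
d(x,x^*)+\|y-y^*\|\le\kappa\Delta(P)\quad\text{whenever }\Delta(P)<\varepsilon,\ (x,y)\in\SK(P)\cap\mathcal V .
\]
It is \emph{robustly isolated calm} if, in addition, $\SK(P)\cap\mathcal V\ne\emptyset$ whenever $\Delta(P)<\varepsilon$.
\end{definition}

Our second order condition is the nonsingularity of the linearized KKT system:
\begin{equation}\label{eq:N}
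H\xi+A^*\eta=0,\quad \eta\in D(\partial\theta)(z|y^*)(A\xi)\quad\Longrightarrow\quad(\xi,\eta)=(0,0). \tag{N}
\end{equation}

\medskip\noindent\textbf{Normalization.}
The KKT system does not depend on the metric, and on $\mathcal U$ the Riemannian metric is comparable to the Euclidean metric of the chart. In the proofs we therefore work in $\R^n$ with $x^*=0$. We also replace $f$, $g$, $\theta$ by
\[
f-f(x^*)+\ip{y^*}{g-z},\qquad g-z,\qquad \theta(z+\cdot)-\theta(z)-\ip{y^*}\cdot,
\]
and transform perturbed problems in the same way. This translates multipliers by $y^*$, changes $F$ and $L_\rho$ by constants, and changes $\Delta$ by at most a bounded factor. Thus we may assume
\[
y^*=0,\quad g(0)=0,\quad f(0)=0,\quad\nabla f(0)=0,\quad H=\nabla^2f(0),\quad\theta\ge\theta(0)=0,\quad L_\rho=f+\theta^\rho\circ g .
\]
The KKT residual is
\[
R_\theta(x,y)=\|\nabla f(x)+Dg(x)^*y\|+\|g(x)-\prox_\theta(g(x)+y)\| .
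\]
The next proposition is a version of the criterion in \cite{Le}.

\begin{proposition}\label{prop:calm}
The following statements are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{eq:N} holds;
\item[(ii)] there are $\kappa>0$ and a neighborhood $\mathcal V$ of $(0,0)$ such that
\begin{equation}\label{eq:EB}
\|x\|+\|y\|\le\kappa R_\theta(x,y)\qquad\forall\,(x,y)\in\mathcal V;
\end{equation}
\item[(iii)] $\SK$ is isolated calm;
\item[(iv)] the restriction of $\SK$ to canonical perturbations is isolated calm.
\end{itemize}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Otherwise there are $(x_k,y_k)$ with $0<t_k:=\|x_k\|+\|y_k\|\to0$ and $R_\theta(x_k,y_k)=o(t_k)$. We may assume $(x_k,y_k)/t_k\to(\xi,\eta)\ne0$. Then $H\xi+A^*\eta=0$. With $e_k=g(x_k)-\prox_\theta(g(x_k)+y_k)=o(t_k)$, we have $(g(x_k)-e_k,\,y_k+e_k)\in\gph\partial\theta$. Hence $\eta\in D(\partial\theta)(0|0)(A\xi)$, contradicting \eqref{eq:N}.

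(ii)$\Rightarrow$(iii). If $\Delta(P)$ is small and $(x,y)\in\SK(P)$ is near $(0,0)$, then $\|\tilde g(x)+y\|\le1$ and $\tilde g(x)=\prox_{\tilde\theta}(\tilde g(x)+y)$. So $R_\theta(x,y)$ is at most a constant times $\Delta(P)$.

(iii)$\Rightarrow$(iv) is clear.

(iv)$\Rightarrow$(i). Let $(\xi,\eta)$ solve the system in \eqref{eq:N}. Take $t_k\downarrow0$ and $(u_k,y_k)\in\gph\partial\theta$ with $(u_k,y_k)/t_k\to(A\xi,\eta)$. Then $(t_k\xi,y_k)$ is a KKT pair of a canonical perturbation of size $o(t_k)$. Hence $(\xi,\eta)=0$.
\end{proof}

We record two consequences of \eqref{eq:EB}. The set of multipliers at $x=0$ is convex and has $0$ as an isolated point, so
\begin{equation}\label{eq:unique}
y\in\partial\theta(0),\ A^*y=0\ \Longrightarrow\ y=0 .
\end{equation}
Next, if $y=\nabla\theta^\rho(g(x))$, then $R_\theta(x,y)\le\|\nabla L_\rho(x)\|+\|y\|/\rho$ by \eqref{eq:moreau} and \eqref{eq:shift}. Therefore
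\begin{equation}\label{eq:slope}
\|x\|\le\kappa\|\nabla L_\rho(x)\|\qquad\text{if }\rho\ge\kappa\text{ and }\bigl(x,\nabla\theta^\rho(g(x))\bigr)\in\mathcal V .
\end{equation}
For fixed $\rho$, the last inclusion holds for all $x$ near $0$.

\subsection{Isolated critical points of Lipschitz functions}\label{sub:top}

In this subsection $\Phi$ is Lipschitz near a closed ball $B\subset\R^n$ centered at $0$, $\Phi(0)=0$, and $0$ is the only critical point of $\Phi$ in $B$. Let $X$ be a descent field of $\Phi$ on $B\setminus\{0\}$. After multiplying $X$ by a positive function that decays fast enough at the origin, we may assume that it extends smoothly with $X(0)=0$. Since $\Phi$ is a strict Lyapunov function, a forward or backward orbit that remains in $B$ tends to $0$. Let $W$ be the set of points whose forward orbit remains in $B$. Then $\Phi>0$ on $W\setminus\{0\}$. Statements about $\{\Phi>0\}$ follow from those about $\{\Phi<0\}$ by passing to $(-\Phi,-X)$.

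\begin{lemma}\label{lem:flow}
The set $\{\Phi<0\}$ is contractible at $0$ if and only if $B\setminus W$ is. Consequently, if two functions with critical point $0$ have a common descent field on a punctured neighborhood of $0$, then $0$ is trivial for both or for neither.
\end{lemma}

\begin{proof}
Let $U\subset B$ be the ball of radius $r$ about $0$. There is $\varepsilon>0$ such that $\Phi$ drops by more than $2\varepsilon$ along any orbit crossing the shell $r/2\le\|x\|\le r$. Let $V$ be a ball of radius less than $r/2$ on which $|\Phi|<\varepsilon$. An orbit starting in $V$ stays in $U$ as long as $\Phi\ge-\varepsilon$. So the orbit of $x\in V\setminus W$ reaches the level $-\varepsilon$ inside $U$, at a point $p(x)$ that depends continuously on $x$.

The flow is a homotopy in $U\setminus W$ from the inclusion of $V\setminus W$ to the map $p:V\setminus W\to U\cap\{\Phi<0\}$. This homotopy keeps $V\cap\{\Phi<0\}$ inside $U\cap\{\Phi<0\}$. Also $B\cap\{\Phi<0\}\subset B\setminus W$. Hence $0$ lies in the closure of both sets or of neither, and null-homotopies for either set give null-homotopies for the other by composition with $p$. The last assertion holds because $W$ depends only on $X$ and $B$.
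\end{proof}

A \emph{block} of $(\Phi,X)$ is a compact connected smooth $n$-manifold with corners $N\subset\inte B$ with $0\in\inte N$ and the following properties. Its boundary consists of three faces $N^+,N^0,N^-$, possibly empty, with corners along $N^\pm\cap N^0$. The field $X$ enters transversally along $N^+$, leaves transversally along $N^-$, and is tangent to $N^0$. Finally, $\Phi>0$ on $N^+$ and $\Phi<0$ on $N^-$.

The orbits in $N^0$ identify it with $\partial N^+\times[0,1]$. By the sign condition, an orbit in $B$ that leaves $N$ never returns. We call $N$ a \emph{product} if $X$ can be changed on a compact subset of $\inte N$ into a smooth field all of whose orbits in $N$ run from $N^+$ to $N^-$. We call $(\Phi,X)$ \emph{cancellable} if all blocks contained in some neighborhood of $0$ are products.

\begin{lemma}\label{lem:block}
Every neighborhood of $0$ contains a block $N$ that carries a smooth function $\beta:N\to[0,1]$ with $\beta=1$ near $0$, $\beta=0$ near $N^0$, and $X\beta=0$.
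\end{lemma}

\begin{proof}
In this proof we normalize $X$ to unit length off the origin. Take $r$ small, and $c>0$ such that $\ip v{X(x)}\le-2c$ for $v\in\partial\Phi(x)$ and $r/2\le\|x\|\le4r$. Fix $0<\delta<cr/2$, and $r_0\in(0,r/2)$ such that $|\Phi(x)|<\delta/2$ for $\|x\|\le r_0$. A sufficiently fine mollification $\Phi_0$ of $\Phi$ satisfies, on the ball of radius $4r$,
\[
|\Phi_0-\Phi|<\delta/2,\qquad X\Phi_0<0\ \text{ if }\|x\|\ge r_0,\qquad X\Phi_0\le-c\ \text{ if }\|x\|\ge r/2 .
\]
Let $S=\{r\le\|x\|\le3r,\ |\Phi_0|\le\delta\}$. The orbit of a point $x$ near $S$ meets $\{\Phi_0=0\}$ at a time of absolute value less than $r/2$. Let $b(x)$ be the norm of the meeting point. Then $b$ is smooth, $Xb=0$ and $|b(x)-\|x\||<r/2$.

Choose a regular value $r'\in(3r/2,5r/2)$ of $b$, and let $N$ be the component of $0$ in
\[
\{\|x\|\le r,\ |\Phi_0|\le\delta\}\ \cup\ \{x\in S: b(x)\le r'\}.
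\]
The levels $\Phi_0=\pm\delta$ avoid the ball of radius $r_0$. On $\{b=r'\}$ the differentials of $b$ and $\Phi_0$ are independent, because $Xb=0\neq X\Phi_0$. Hence $N$ is a block, with $N^\pm=N\cap\{\Phi_0=\pm\delta\}$ and $N^0=N\cap\{b=r'\}$. Put $\beta=1$ where $\|x\|\le r$ and $\beta=\beta_0\circ b$ elsewhere, where $\beta_0$ is a smooth cutoff equal to $1$ on $(-\infty,3r/2]$ and to $0$ near $r'$.
\end{proof}

\begin{proposition}\label{prop:top}
\begin{itemize}
\item[(a)] Let $\Phi_k$ be Lipschitz functions without critical points on a fixed neighborhood of $0$. Suppose that the sets $\partial\Phi_k(x)$ are uniformly bounded there, and that
\begin{equation}\label{eq:conv}
x_k\to x,\quad v_k\in\partial\Phi_k(x_k),\quad v_k\to v\ \Longrightarrow\ v\in\partial\Phi(x)
\end{equation}
along every subsequence. Then $(\Phi,X)$ is cancellable.
\item[(b)] If $(\Phi,X)$ is cancellable, then $0$ is trivial for $\Phi$. The converse holds if $n\notin\{4,5\}$.
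\item[(c)] Let $(\Phi,X)$ be cancellable. Let $\Psi$ be a $C^1$ function with $\nabla\Psi(0)=0$ for which $X$ is also a descent field on $B\setminus\{0\}$. Then there are $C^1$ functions $\psi$, with support in $\inte B$ and with $\sup\|\nabla\psi\|$ arbitrarily small, such that $\Psi+\psi$ has no critical point in $B$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $N$ be a block in the interior of the given neighborhood. By \eqref{eq:conv} and compactness, $X$ is a descent field of $\Phi_k$ near $\partial N$ for large $k$. Glue it to a descent field of $\Phi_k$ on all of $N$. Along the resulting field $\Phi_k$ decreases at a uniform rate, so every orbit leaves $N$ in both time directions. Thus $N$ is a product.

\smallskip
(b) If $N$ is a product, then $N^-$ is a deformation retract of $N$. The flow of $X$ shows that it is also a deformation retract of $N\cap\{\Phi<0\}$. So the inclusion $N\cap\{\Phi<0\}\to N$ is a homotopy equivalence, and in particular its domain is nonempty. For a ball $V\subset N$ about $0$, the inclusion of $V\cap\{\Phi<0\}$ is null-homotopic in $N$, hence in $N\cap\{\Phi<0\}$. By Lemma~\ref{lem:block} and symmetry, $0$ is trivial.

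Conversely, let $0$ be trivial and let $N$ be a block. We verify the hypotheses of Theorem~\ref{thm:scob}.

\emph{Step 1: the inclusions $N^\pm\to N$ are homotopy equivalences.}
The set $N\setminus W$ consists of the points whose orbits exit through $N^-$. It is open in $N$ and deformation retracts onto $N^-$. By Lemma~\ref{lem:flow} there are open balls $V\subset V_1\subset N$ about $0$ such that $V\setminus W$ is nonempty and null-homotopic in $V_1\setminus W$.

On the compact set $W\cap N$, the values of $\Phi$ along the flow decrease to $0$ uniformly, by Dini's theorem. So the flow carries $W\cap N$ into $V$ at some time. The same holds for a relatively open neighborhood $O$ of $W\cap N$ in $N$, without leaving $N$. Hence the inclusion
\[
j:(O,O\setminus W)\to(N,N\setminus W)
\]
is homotopic, as a map of pairs, to a map that factors through $(V,V\setminus W)\to(V_1,V_1\setminus W)$.

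Any local coefficient system on $N$ is constant on $V_1$. Since the balls are contractible, the last map is zero in relative homology. By excision, $j$ is an isomorphism in homology. Therefore
\begin{equation}\label{eq:hom}
H_*(N,N\setminus W)=0\quad\text{for all local coefficients on }N .
\end{equation}
In particular $N\setminus W$ is connected.

The factorization also gives a null-homotopy $G:(O\setminus W)\times[0,1]\to N\setminus W$ of the inclusion. Let $\zeta:N\to[0,1]$ be continuous, supported in $O$, and equal to $1$ near $W\cap N$. The map $x\mapsto G(x,\zeta(x))$ extends by a constant on $W\cap N$ and by the identity outside $O$. This gives a map $N\to N\setminus W$ whose restriction to $N\setminus W$ is homotopic to the identity. So $\pi_1(N\setminus W)\to\pi_1(N)$ is injective.

By \eqref{eq:hom} with coefficients $\mathbb Z[\pi_1N]$, the preimage of $N\setminus W$ in the universal cover of $N$ includes into that cover by a homology isomorphism. It is thus connected, so the map on $\pi_1$ is also onto. Whitehead's theorem now shows that $N\setminus W\to N$, and hence $N^-\to N$, is a homotopy equivalence. The argument for $N^+$ is symmetric.

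\emph{Step 2: the torsion vanishes.}
Take a second block $N'$ contained in a ball inside $\inte N$. Step 1 applies to $N'$ as well. Let $N''$ be the union of $N'$ with the orbit segments that join $N^+$ to $N'^+$ and $N'^-$ to $N^-$. Then $N''$ is $N'$ with two collars attached. The closure of $N\setminus N''$ and its intersection with $N''$ are products along the orbits of $X$. By the sum theorem for torsion \cite[\S23]{Co}, $\tau(N,N^-)$ is the image of $\tau(N',N'^-)$ under $\operatorname{Wh}(\pi_1N')\to\operatorname{Wh}(\pi_1N)$. Since $N'\to N$ factors through a ball, this image is zero.

\emph{Step 3.}
Theorem~\ref{thm:scob} gives a diffeomorphism $N\cong N^+\times[0,1]$ that extends the product structure of $N^0$. Let $t$ be the second coordinate, with $t=0$ on $N^+$. Then $Xt>0$ on $\partial N$, and hence near $\partial N$. Glue $X$ near $\partial N$ to $\partial/\partial t$ in the interior. The coordinate $t$ increases at a uniform rate along the resulting field, so $N$ is a product.

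\smallskip
(c) Assume $\Psi(0)=0$ and let $\omega>0$. By Lemma~\ref{lem:block}, choose a block $N_1$ of $(\Psi,X)$, with its function $\beta$, on which $\|\nabla\Psi\|\le\omega$. Choose $\varepsilon>0$ such that $|\Psi|>2\varepsilon$ on $N_1^\pm$ and $\varepsilon\|\nabla\beta\|\le\omega$ on $N_1$. Let $\chi$ be smooth, with $\chi=0$ on $[-\varepsilon,\varepsilon]$, $0<\chi'\le3$ elsewhere, and $\chi(s)=s$ for $|s|\ge2\varepsilon$. Put
\[
\Psi_1=\Psi+\beta\,(\chi\circ\Psi-\Psi),\qquad Z=\{x\in N_1:\beta(x)=1,\ |\Psi(x)|\le\varepsilon\}.
\]
The difference $\Psi_1-\Psi$ is supported in $\inte N_1$, and its gradient has norm at most $4\omega$. The set $Z\subset\inte N_1$ is a compact neighborhood of $0$ on which $\Psi_1=0$. Since $X\beta=0$,
\[
X\Psi_1=\bigl(1-\beta+\beta\chi'(\Psi)\bigr)X\Psi .
\]
This is zero on $Z$ and negative on $N_1\setminus Z$.

Choose a product block $N_2\subset\inte Z$ of $(\Phi,X)$, and let $\tilde X$ be the field modified inside $N_2$. Then $\tilde X\Psi_1=X\Psi_1$. An orbit of $\tilde X$ in $N_1$ passes through $N_2$ at most once. Outside $N_2$ it follows $X$ and stays away from $0$. So it reaches $N_1^-$ after a finite time $T(x)$. By transversality $T$ is smooth, and $\tilde XT=-1$.

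Let $\zeta$ be a smooth cutoff, supported in $\inte N_1$ and equal to $1$ near $Z$. For small $\sigma>0$ we have $\tilde X(\Psi_1+\sigma\zeta T)<0$ on $N_1$. Thus $\psi=\Psi_1-\Psi+\sigma\zeta T$ has the required property, and $\|\nabla\psi\|\le5\omega$ if $\sigma$ is small.
\end{proof}

\subsection{The equivalent unconstrained problem}

We now connect the KKT system with Section~\ref{sub:top}. Fix $r=1/4$. For a proper closed convex $\tilde\theta$ whose conjugate is finite at some point of norm less than $r$, define the \emph{truncation}
\[
\tilde\vartheta(u)=\inf_v\{\tilde\theta(v)+r\|u-v\|\}=\sup_{\|y\|\le r}\{\ip yu-\tilde\theta^*(y)\}.
\]
It is convex and $r$-Lipschitz. The sum rule for the subdifferential of its conjugate gives
\begin{equation}\label{eq:trunc}
y\in\partial\tilde\vartheta(u)\iff \|y\|\le r\ \text{ and }\ y\in\partial\tilde\theta(u-sy)\ \text{ for some }s\ge0\text{ with }s(r-\|y\|)=0 .
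\end{equation}
Let $\vartheta$ be the truncation of the normalized function $\theta$, and put
\[
E=f+\vartheta\circ g .
\]
This is the sharp Lagrangian at the multiplier $y^*$. We have $\vartheta\ge\vartheta(0)=0$, and the graphs of $\partial\vartheta$ and $\partial\theta$ agree near $(0,0)$. So \eqref{eq:N} for $\theta$ gives \eqref{eq:EB} and \eqref{eq:unique} for $\vartheta$ as well.

\begin{lemma}\label{lem:common}
Suppose that \eqref{eq:N} holds. There is $\bar\rho\ge\kappa$ such that any two of the functions $E$ and $L_\rho$, $\rho\ge\bar\rho$, have a common descent field on a punctured neighborhood of $0$. If $\theta$ is finite near $0$, the same is true with $F$ in place of $E$.
\end{lemma}

\begin{proof}
For the last assertion, read $\vartheta=\theta$ in what follows. Let $M>0$ bound the subgradients of $\vartheta$ near $0$. By \eqref{eq:unique}, $R_\vartheta(0,y)>0$ for $y\ne0$. By compactness, the error bound therefore extends to
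\begin{equation}\label{eq:EB2}
\|x\|+\|y\|\le\kappa_1R_\vartheta(x,y)\qquad\text{for $x$ near $0$ and }\|y\|\le M .
\end{equation}
Choose $\bar\rho\ge\kappa$ so that $\bar s=1/\bar\rho$ satisfies $\kappa_1(2\bar s+\sqrt{\bar s})<1$.

Take two of the functions. Assign the parameter $s=0$ to $E$ and $s=1/\rho$ to $L_\rho$, so that we have two distinct parameters $s_1,s_2\in[0,\bar s]$. Let $x$ be close to $0$ and $u=g(x)$. By \eqref{eq:moreau} and the continuity of $\nabla\theta^\rho$, a subgradient of the $i$th function at $x$ has the form $\nabla f(x)+Dg(x)^*y_i$, where
\[
y_i\in\partial\vartheta(u_i),\qquad u_i=u-s_iy_i,\qquad\|y_i\|\le M .
\]
Suppose that a convex combination of two such subgradients vanishes:
\[
\nabla f(x)+Dg(x)^*y=0,\qquad y=\lambda_1y_1+\lambda_2y_2,\quad\lambda_i\ge0,\quad\lambda_1+\lambda_2=1 .
\]
It suffices to show that $x=0$. Monotonicity gives
\begin{equation}\label{eq:mono}
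0\le\ip{y_1-y_2}{u_1-u_2}=(s_1+s_2)\ip{y_1}{y_2}-s_1\|y_1\|^2-s_2\|y_2\|^2 .
\end{equation}
Hence $\ip{y_1}{y_2}\ge0$, and so $\|\lambda_iy_i\|\le\|y\|$. For $v=\lambda_1u_1+\lambda_2u_2$ this yields $\|u-v\|\le2\bar s\|y\|$.

Let $e=v-\prox_\vartheta(v+y)$, so that $y+e\in\partial\vartheta(v-e)$. Average the inequalities $\ip{y_i-y-e}{u_i-v+e}\ge0$ with weights $\lambda_i$. The terms linear in $e$ cancel, and \eqref{eq:mono} gives
\[
\|e\|^2\le\lambda_1\lambda_2\ip{y_1-y_2}{u_1-u_2}\le2\bar s\ip{\lambda_1y_1}{\lambda_2y_2}\le\bar s\|y\|^2 .
\]
Since $I-\prox_\vartheta$ is nonexpansive,
\[
R_\vartheta(x,y)=\|u-\prox_\vartheta(u+y)\|\le\|u-v\|+\|e\|\le(2\bar s+\sqrt{\bar s})\|y\| .
\]
Now \eqref{eq:EB2} forces $x=0$.
\end{proof}

In particular, $0$ is an isolated critical point of $E$ and of $L_\rho$ for $\rho\ge\bar\rho$.

\begin{lemma}\label{lem:nonrobust}
Suppose that \eqref{eq:N} holds and $\SK$ is not robustly isolated calm. Then $(E,X)$ is cancellable for every descent field $X$ of $E$ on a punctured neighborhood of $0$.
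\end{lemma}

\begin{proof}
By Proposition~\ref{prop:calm}, there are $P_k=(f_k,g_k,\theta_k)$ with $\Delta(P_k)\to0$ that have no KKT pair in a fixed neighborhood of $(0,0)$. Put $p_k=\prox_{\theta_k}(0)$. Then $p_k\to0$ and $-p_k\in\partial\theta_k(p_k)$. So the truncation $\vartheta_k$ of $\theta_k$ is defined for large $k$. We claim that, along every subsequence,
\begin{equation}\label{eq:claim}
u_k\to u,\quad\|u\|\le1/4,\quad y_k\in\partial\vartheta_k(u_k),\quad y_k\to y\ \Longrightarrow\ y\in\partial\vartheta(u).
\end{equation}
Take $s_k$ as in \eqref{eq:trunc} and put $v_k=u_k-s_ky_k$. If $s_k>0$, then $\|y_k\|=r$, and $\ip{y_k+p_k}{v_k-p_k}\ge0$ gives
\[
s_kr\,(r-\|p_k\|)\le(r+\|p_k\|)(\|u_k\|+\|p_k\|).
\]
So we may assume $s_k\to s$ with $sr\le\|u\|$. Then $v_k\to v=u-sy$ and $\|v+y\|\le3/4$. By the definition of $\Delta$, the identity $v_k=\prox_{\theta_k}(v_k+y_k)$ passes to the limit. Thus $y\in\partial\theta(v)$ and $s(r-\|y\|)=0$, which proves \eqref{eq:claim}.

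Let $B$ be a closed ball about $0$ on which $\|g\|\le1/4$ and $0$ is the only critical point of $E$. By \eqref{eq:claim}, the functions $E_k=f_k+\vartheta_k\circ g_k$ satisfy \eqref{eq:conv} on $B$ with limit $E$. Their subgradients are uniformly bounded.

Suppose that infinitely many $E_k$ have a critical point $x_k\in B$, with multiplier $y_k\in\partial\vartheta_k(g_k(x_k))$. Then $x_k\to0$ by \eqref{eq:conv}, and $y_k\to0$ by \eqref{eq:claim} and \eqref{eq:unique} for $\vartheta$. Once $\|y_k\|<r$, \eqref{eq:trunc} shows that $(x_k,y_k)\in\SK(P_k)$, a contradiction. So Proposition~\ref{prop:top}(a) applies.
\end{proof}

\subsection{The characterization of the robust isolated calmness}

\begin{theorem}\label{thm:main}
Let $\theta$ be any proper closed convex function and $(x^*,y^*)$ any KKT pair of \eqref{eq:P}. Under \eqref{eq:N}, there is $\bar\rho$ such that $x^*$ is an isolated critical point of $L_\rho$ for $\rho\ge\bar\rho$, and neither its being essential nor its being trivial depends on $\rho\ge\bar\rho$. Consider the statements:
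\begin{itemize}
\item[(i)] $\SK$ is robustly isolated calm at $(x^*,y^*)$;
\item[(ii)] \eqref{eq:N} holds, and $x^*$ is an essential critical point of $L_\rho$ for $\rho\ge\bar\rho$;
\item[(iii)] \eqref{eq:N} holds, and for $\rho\ge\bar\rho$ at least one of the sets
\[
\{x\in\M:L_\rho(x)<L_\rho(x^*)\},\qquad\{x\in\M:L_\rho(x)>L_\rho(x^*)\}
\]
is not contractible at $x^*$.
\end{itemize}
Then \textup{(iii)}$\Rightarrow$\textup{(ii)}$\Leftrightarrow$\textup{(i)} in every dimension, and all three statements are equivalent if $n\notin\{4,5\}$. If $\theta$ is finite near $g(x^*)$, then $L_\rho$ may be replaced in \textup{(iii)} by the objective $F$.
\end{theorem}

\begin{proof}
Each statement implies \eqref{eq:N}, by Proposition~\ref{prop:calm}, so we assume it. Take $\bar\rho$ from Lemma~\ref{lem:common}. By Lemmas~\ref{lem:flow} and~\ref{lem:common}, triviality does not depend on $\rho\ge\bar\rho$, and it can be tested on $F$ when $\theta$ is finite near $g(x^*)$.

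Suppose that $0$ is not essential for some $L_{\rho_1}$ with $\rho_1\ge\bar\rho$. By Proposition~\ref{prop:top}(a), $(L_{\rho_1},X)$ is cancellable for every descent field $X$. Given $\rho\ge\bar\rho$, choose $X$ common to $L_{\rho_1}$ and $L_\rho$. Proposition~\ref{prop:top}(c) then gives the following property.
\begin{itemize}
\item[$(*)$] There is a ball $B_\rho$ about $0$, and there are $C^1$ functions $\psi$ supported in its interior with arbitrarily small gradient, such that $L_\rho+\psi$ has no critical point in $B_\rho$.
\end{itemize}
In particular $0$ is not essential for any $L_\rho$ with $\rho\ge\bar\rho$.

(i)$\Rightarrow$(ii). Suppose that (ii) fails, so that $(*)$ holds for all $\rho\ge\bar\rho$. Choose $\psi_\rho$ in $(*)$ with $\|\nabla\psi_\rho\|\le1/\rho$, and let $P_\rho=(f+\psi_\rho,\,g,\,\theta^\rho)$. Then $\Delta(P_\rho)\to0$ as $\rho\to\infty$. If (i) held, then for large $\rho$ there would be $(x,y)\in\SK(P_\rho)$ in the neighborhood $\mathcal V$ of \eqref{eq:EB}. Here $y=\nabla\theta^\rho(g(x))$, and $x$ is critical for $L_\rho+\psi_\rho$. So $x\notin B_\rho$, and hence $\nabla L_\rho(x)=0$. Now \eqref{eq:slope} gives $x=0\in B_\rho$, a contradiction.

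(ii)$\Rightarrow$(i). Suppose that (i) fails, and let $X$ be a common descent field of $E$ and $L_\rho$. By Lemma~\ref{lem:nonrobust}, $(E,X)$ is cancellable. By Proposition~\ref{prop:top}(c), $0$ is not essential for $L_\rho$.

(iii)$\Rightarrow$(ii). If $0$ is not essential for $L_\rho$, it is trivial by Proposition~\ref{prop:top}(a) and (b).

(ii)$\Rightarrow$(iii) for $n\notin\{4,5\}$. If $0$ is trivial for $L_\rho$, it is not essential by Proposition~\ref{prop:top}(b) and (c).
\end{proof}

The criterion takes a second order form when $\theta$ is \emph{twice epi-differentiable} at $z$ for $y^*$. This means that the functions
\[
h_t(d)=\frac{\theta(z+td)-\theta(z)-t\ip{y^*}d}{t^2}
\]
epi-converge to some $h$ as $t\downarrow0$. The limit $h$ is closed, convex, nonnegative and positively homogeneous of degree two, and $D(\partial\theta)(z|y^*)=\partial h$ \cite[Theorem 13.40]{RW}. Indicators of $C^2$-cone reducible sets have this property \cite{MMS1}. So does every semialgebraic $\theta$, because the distance from a fixed point to $\operatorname{epi}h_t$ is then a bounded semialgebraic function of $t$ and has a limit. Define
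\[
Q_\rho(\xi)=\tfrac12\ip\xi{H\xi}+h^\rho(A\xi),\qquad
\Sigma_\rho^\pm=\{\xi\in T_{x^*}\M:\|\xi\|=1,\ \pm Q_\rho(\xi)>0\}.
\]

\begin{theorem}\label{thm:second}
Let $\theta$ be twice epi-differentiable at $z$ for $y^*$. Then statement \textup{(iii)} of Theorem~\ref{thm:main} holds if and only if \eqref{eq:N} holds and, for $\rho\ge\bar\rho$, at least one of $\Sigma_\rho^-$, $\Sigma_\rho^+$ is not contractible. For every $n\ne5$, this is equivalent to the robust isolated calmness of $\SK$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:N} and let $\rho\ge\bar\rho$. We have $t^{-2}\theta^\rho(t\,\cdot)=(h_t)^\rho$, and $\nabla(h_t)^\rho\to\nabla h^\rho$ uniformly on bounded sets. Hence $t^{-2}L_\rho(t\,\cdot)\to Q_\rho$ in $C^1$ on bounded sets, and
\[
\nabla L_\rho(x)=\nabla Q_\rho(x)+o(\|x\|).
\]
By \eqref{eq:slope}, $Q_\rho$ has no nonzero critical point, and it has a common descent field with $L_\rho$ near $0$. Lemma~\ref{lem:flow} gives the first assertion.

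By Theorem~\ref{thm:main}, it remains to show that $0$ is not essential for $L_\rho$ when $n=4$ and $\Sigma^-_\rho$ is contractible. By Euler's identity, $0$ is a regular value of $Q_\rho$ on the unit sphere $\mathcal S^3$. So $D=\{Q_\rho\le0\}\cap\mathcal S^3$ is a compact contractible $C^1$ three-manifold, and its boundary is a two-sphere. A small isotopy makes this boundary smooth. By Alexander's theorem $D$ is a ball. By the disc theorem \cite[Chapter 8]{Hi}, a $C^1$ isotopy of $\mathcal S^3$ carries $D$ onto the hemisphere $\{\xi_1\le0\}$.

Running this isotopy along the radii gives a norm-preserving $C^1$ diffeomorphism of $\R^4$ that is the identity near $0$ and is homogeneous of degree one for $\|\xi\|\ge1$. Let $m$ be its first coordinate. Then $m$ has no critical point, and it has the sign of $Q_\rho$ for $\|\xi\|\ge1$. After multiplying $m$ by a small positive constant, we may assume $|m|\le|Q_\rho|$ for $1\le\|\xi\|\le2$. Let $\gamma$ be smooth, radial and nondecreasing along rays, with $\gamma=0$ for $\|\xi\|\le1$ and $\gamma=1$ for $\|\xi\|\ge2$. Put
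\[
\tilde Q=(1-\gamma)m+\gamma Q_\rho .
\]
Consider a point with $1\le\|\xi\|\le2$. If $Q_\rho(\xi)\ne0$, the radial derivative of $\tilde Q$ is nonzero and has the sign of $Q_\rho(\xi)$. If $Q_\rho(\xi)=0$, then $\nabla m(\xi)$ and $\nabla Q_\rho(\xi)$ are positive multiples of each other, and $\nabla\tilde Q(\xi)$ is a convex combination of them. Thus $\tilde Q$ has no critical point.

Let $\psi=\tilde Q-Q_\rho$. The function $t^2\psi(\cdot/t)$ is supported in the ball of radius $2t$ and has gradient $O(t)$. By the $C^1$ convergence above, $L_\rho+t^2\psi(\cdot/t)$ has no critical point in that ball for small $t$. Hence $0$ is not essential.
\end{proof}

At a local minimizer the topological condition is automatic.

\begin{corollary}\label{cor:min}
Let $(x^*,y^*)$ be a KKT pair such that $x^*$ is a local minimizer of \eqref{eq:P}. Then, for every $n$ and every proper closed convex $\theta$, the following are equivalent: condition \eqref{eq:N}; isolated calmness under canonical perturbations; robust isolated calmness of $\SK$.
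\end{corollary}

\begin{proof}
By Proposition~\ref{prop:calm} and Theorem~\ref{thm:main}, it suffices to show that \eqref{eq:N} implies (iii). Let $F\ge0$ on a closed ball $B$ about $0$, and let $x_\rho$ minimize $L_\rho+\|\cdot\|^4$ over $B$. The minimal values are nonpositive and $L_\rho\uparrow F$, so $x_\rho\to0$. Put $y_\rho=\nabla\theta^\rho(g(x_\rho))$ and $u_\rho=\prox_{\theta/\rho}(g(x_\rho))$. Then $u_\rho\to0$, $y_\rho\in\partial\theta(u_\rho)$, and for large $\rho$
\[
\nabla f(x_\rho)+Dg(x_\rho)^*y_\rho=-4\|x_\rho\|^2x_\rho .
\]
Let $\hat y_\rho=y_\rho/\max\{1,\|y_\rho\|\}$. Since $\theta\ge0$, the subgradient inequality gives $\theta(w)\ge\ip{\hat y_\rho}{w-u_\rho}$ for all $w$. So every cluster point of $\hat y_\rho$ lies in $\partial\theta(0)\cap\ker A^*$, and $y_\rho\to0$ by \eqref{eq:unique}. Then \eqref{eq:slope} gives $\|x_\rho\|\le4\kappa\|x_\rho\|^3$, so $x_\rho=0$ for large $\rho$.

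Thus $0$ is a local minimizer of $L_\rho+\|\cdot\|^4$, and it is not trivial for that function. By \eqref{eq:slope}, that function has a common descent field with $L_\rho$ near $0$. Lemma~\ref{lem:flow} now gives (iii).
\end{proof}

\begin{remark}
At a local minimizer with $\theta$ twice epi-differentiable, \eqref{eq:N} is equivalent to
\begin{equation}\label{eq:old}
A\,T_{x^*}\M+\dom h=\Y\qquad\text{and}\qquad\ip\xi{H\xi}+2h(A\xi)>0\quad\forall\,\xi\ne0 .
\end{equation}
Indeed, $\partial h(0)$ is the polar of $\dom h$, so the first condition is \eqref{eq:N} for $\xi=0$. If $\eta\in\partial h(d)$, then $\ip\eta d=2h(d)$, so the second condition forces $\xi=0$ in \eqref{eq:N}. Conversely, under \eqref{eq:N} the last proof gives $Q_\rho\ge0$ for large $\rho$. As $Q_\rho$ has no nonzero critical point, it is positive off the origin, and $h\ge h^\rho$ gives the second condition.

For the indicator of a $C^2$-cone reducible set, $\dom h$ is the critical cone and $2h$ is minus the sigma term \cite{MMS1}. For the epigraph formulation used in \cite{BDZ}, the conditions \eqref{eq:old} are therefore M-SRCQ and M-SOSC. Corollary~\ref{cor:min} thus contains the characterization of \cite{DSZ,BDZ}, and extends its conclusion to perturbations of all the data.
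\end{remark}

\section{Riemannian augmented Lagrangian method}\label{sec:alm}

The exact Riemannian augmented Lagrangian method computes $(x^{k+1},y^{k+1})$ from $w=y^k$ and $\rho=\rho_k$ by solving
\begin{equation}\label{eq:alm}
\grad_xL_\rho(x,w)=0,\qquad y=\nabla\theta^\rho\bigl(g(x)+w/\rho\bigr).
\end{equation}
The rate $O(1/\rho_k)$ was proved in \cite{BDZ} under M-SRCQ and M-SOSC, following Kanzow and Steck \cite{KS}. Linear rates with nonunique multipliers are known under sufficient conditions for optimality \cite{HS,ZDZ}. Since \eqref{eq:alm} is the KKT system of a perturbation of $\theta$, Theorem~\ref{thm:main} gives its solvability without local optimality or regularity of $\theta$. The rate then follows from the usual error bound argument.

\begin{corollary}
Suppose that one of the statements of Theorem~\ref{thm:main} holds. There are $c>0$ and a neighborhood $\mathcal V$ of $(x^*,y^*)$ with the following property. For every bounded set $K\subset\Y$ there is $\rho_0$ such that, for $w\in K$ and $\rho\ge\rho_0$, system \eqref{eq:alm} has a solution in $\mathcal V$, and every such solution satisfies
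\[
d(x,x^*)+\|y-y^*\|\le\frac c\rho\,\|w-y^*\| .
\]
Hence, for any $y^0$ and sufficiently large penalties, the iteration with solutions chosen in $\mathcal V$ is well defined and converges to $(x^*,y^*)$ with Q-linear rate $c/\rho_k$.
\end{corollary}

\begin{proof}
System \eqref{eq:alm} describes $\SK(P)$ for $P=(f,\,g,\,\theta^\rho(\cdot+w/\rho))$. The proximal mapping of the third component is $\prox_{\theta^\rho}(\cdot+w/\rho)-w/\rho$. So $\Delta(P)\to0$ uniformly for $w\in K$. Robust isolated calmness gives a solution in the neighborhood $\mathcal V$ of \eqref{eq:EB}.

Any such solution satisfies $y\in\partial\theta(g(x)+(w-y)/\rho)$. In normalized form, \eqref{eq:shift} and \eqref{eq:EB} give $\|x\|+\|y\|\le\kappa(\|w\|+\|y\|)/\rho$. For $\rho\ge2\kappa$ this is the stated estimate. For the last assertion, take $K$ to be the closed ball about $y^*$ through $y^0$, and $\rho_k\ge\max\{\rho_0,2c\}$.
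\end{proof}

If $x^*$ is not a local minimizer, the points $x^{k+1}$ are stationary points of the subproblems. We do not claim that a descent method finds them.

\section{Applications and examples}\label{sec:ex}

\subsection{Nonsmooth optimization on the sphere}

In problem \eqref{eq:sphere}, $g$ is the inclusion, $\theta=\|\cdot\|_1$ and $y^*=(1,1,1)$. We use $(x_1,x_2)$ as coordinates near $x^*$. The Lagrangian $L(\cdot,y^*)$ is the quadratic form $q(\xi)=-\xi_1^2-\xi_2^2+2a\xi_1\xi_2$, and $h$ is the indicator of $\R\times\R^2_+$. Condition \eqref{eq:N} says that $q$ has no nonzero stationary point on $\R^2_+$, which holds exactly when $a\ne1$. Moreover
\[
Q_\rho(\xi)=q(\xi)+\tfrac\rho2\bigl(\min\{\xi_1,0\}^2+\min\{\xi_2,0\}^2\bigr).
\]

Let $\rho$ be large. If $a>1$, then $Q_\rho$ is negative at $(1,0)$ and $(0,1)$, and positive at $\pm(1,1)$. So $\Sigma_\rho^-$ is disconnected, and $\SK$ is robustly isolated calm by Theorem~\ref{thm:second}. Here M-SOSC fails, and so does strict complementarity.

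If $a<1$, then $Q_\rho$ is negative on the first quadrant and positive on the third, apart from the origin. In each of the other two quadrants it is a quadratic form with opposite signs on the two bounding rays, so it changes sign exactly once. Both sets $\Sigma_\rho^\pm$ are arcs, and $\SK$ is not robustly isolated calm.

\subsection{The sharpness of the criterion}

Let a smooth closed hypersurface split $\mathcal S^{n-1}$ into two compact domains $D_+$ and $D_-$. Choose a smooth function on the sphere that is positive on $\inte D_+$, negative on $\inte D_-$, and has $0$ as a regular value. Let $Q$ be its extension to $\R^n$, positively homogeneous of degree two. Then $\nabla Q$ is Lipschitz, with some constant $c$, and vanishes only at $0$. Take
\begin{equation}\label{eq:family}
\M=\Y=\R^n,\qquad f(x)=-\tfrac c2\|x\|^2,\qquad g(x)=x,\qquad\theta=Q+\tfrac c2\|\cdot\|^2 .
\end{equation}
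The function $\theta$ is finite and convex, and it is twice epi-differentiable at $0$ with $h=\theta$. We have $F=Q$. Condition \eqref{eq:N} holds at $(x^*,y^*)=(0,0)$, because its system reduces to $\nabla Q(\xi)=0$ and $\eta=c\xi$.

\begin{example}[The superlevel set is needed]
Let $n\ge6$. We use a construction of Newman \cite{Ne}. Take a finite acyclic two-dimensional complex with nontrivial fundamental group, for instance a spine of the punctured Poincar\'e homology sphere. Embed it in $\mathcal S^{n-1}$ by general position, and let $D_+$ be a smooth regular neighborhood. The complementary domain $D_-$ is simply connected by general position and acyclic by Alexander duality. It is therefore contractible, while $D_+$ is not.

By Theorem~\ref{thm:main}, problem \eqref{eq:family} is robustly isolated calm, although its cone of descent directions $\{F<0\}$ is contractible. If $D_\pm$ are hemispheres, the descent cone is again contractible but the problem is not robustly isolated calm. So the homotopy type of the descent cone does not decide robustness. Neither does the homology of the two sides, since all four domains are acyclic.
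\end{example}

\begin{example}[Dimension five is exceptional]\label{ex:five}
Let $K_1\cup K_2\subset\mathcal S^3$ be a link of two unknots with linking number $\pm1$. From the four-ball, remove a neighborhood of a standard disc bounded by $K_1$, and attach a $0$-framed two-handle along $K_2$. The result $C_1$ is contractible. Exchanging the two knots gives $C_2$. Both boundaries are naturally identified with the $0$-surgery on the link. Akbulut \cite{Ak} found such a link for which this identification does not extend to a diffeomorphism $C_1\to C_2$.

Place his link in the equator of $\mathcal S^4$, as in \cite{Li}. Transfer a neighborhood of a standard disc for $K_1$ from the upper hemisphere to the lower one, and a neighborhood of a standard disc for $K_2$ from the lower hemisphere to the upper one. This splits $\mathcal S^4$ into $D_+\cong C_1$ and $D_-\cong C_2$, glued by the natural identification. So no diffeomorphism $D_+\to D_-$ is the identity on the common boundary. Both domains are contractible, so statement (iii) of Theorem~\ref{thm:main} fails for \eqref{eq:family}.

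Nevertheless $\SK$ is robustly isolated calm. Choose $\delta>0$ such that $Q|_{\mathcal S^4}$ has no critical value in $[-\delta,\delta]$. Choose a descent field $X$ of $Q$ that is tangent to the spheres about $0$ on the cone $\{|Q(x)|\le\delta\|x\|^2\}$. For every small $t>0$, the set
\[
N=\{\|x\|\le t,\ |Q(x)|\le\delta t^2\}
\]
is a block. Also $E=Q$ near $0$. If $\SK$ were not robustly isolated calm, then $N$ would be a product for small $t$, by Lemma~\ref{lem:nonrobust}. The modified flow would give a diffeomorphism $N^+\to N^-$ that follows the orbits of $X$ in $N^0$ on the boundary.

Radial projection identifies $N^\pm$ with $\{\pm Q\ge\delta\}\cap\mathcal S^4$. It identifies $N^0$, with its orbits, with a two-sided collar of $\partial D_+$. Stretching along this collar yields a diffeomorphism $D_+\to D_-$ that is the identity on the common boundary. This is a contradiction.
\end{example}

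\section{Conclusion}\label{sec:con}

We have characterized the robust isolated calmness of the KKT solution mapping of \eqref{eq:P}, under perturbations of all the data, for every proper closed convex $\theta$ and every KKT pair. In every dimension it amounts to condition \eqref{eq:N} and the essentiality of $x^*$ for the augmented Lagrangian. Outside dimensions four and five, essentiality is decided by the local contractibility of the two sides of a level set.

Two questions are not settled here. The first is whether the contractibility criterion is necessary for $n=4$ when $\theta$ is not twice epi-differentiable; for $n=5$ it is not, by Example~\ref{ex:five}. The second is to find an exact criterion at points that are not local minimizers when only canonical perturbations are allowed. For that smaller class we have proved the sufficiency of our conditions, and the necessity of \eqref{eq:N}.

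\end{document}
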